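# The Price of Unknown Geometry in In-Context Regression for Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that does not know the orientation of the input covariance incurs an excess Bayes risk, which unlabelled references reduce. Li and Li (2026) bounded this price for one label and a two-point spectrum, with constants that deteriorate as the spike grows. We determine it up to universal constants for every spectrum, every dimension $d$, every reference count $m$ and every label count $n<d$ with $2n\le d+m$. The answer is a truncated sum of squared deviations of the eigenvalues from their median, and an explicit spectral predictor attains it. For one label and a spike of rank $r$ and strength $\lambda$, the price has order $r(d-r)/\{d^2(m+r+d/\lambda^2)\}$. This differs from the bounded-spike rate by unbounded factors in both directions. In the proportional high-dimensional limit we also obtain the exact constant, and show that the gain from using labels to infer geometry is a vanishing fraction of the price.

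**Keywords:** Bayesian prediction, unknown geometry, unlabelled data, information inequality, nonlinear shrinkage

**MSC 2020:** 62C10; 62J05; 62H25.

## 1 Introduction

When the prior on a regression task is tied to the input covariance, optimal prediction requires that covariance. Unlabelled inputs reveal it only partly. How much accuracy is lost, and which features of the spectrum determine the loss?

Li and Li (2026) formulate this question for a covariance $I+\lambda\Pi$, where $\Pi$ is a uniformly distributed rank-$r$ projector, with one label and $m$ references. Their main finite-sample result, Theorem 5, shows that for $\lambda\le\Lambda$ the excess Bayes risk is comparable to

$$\frac{r(d-r)}{d(d+2)}\min\Big\{\frac{\lambda^2}{(1+\lambda)d},\frac1{m+1}\Big\}.\tag{1}$$

The ratio of their upper and lower constants has order $(1+\Lambda)^5$. They name several labels as a possible extension.

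**A rate for every spectrum.** Theorem 4 gives matching bounds with universal constants, for an arbitrary spectrum and many labels. In the original experiment it covers all parameter values (Corollary 5). It also shows that (1) cannot be extended to strong spikes. References begin to reduce the order of the price at $m\asymp r+d/\lambda^2$, whereas (1) places the crossover at $m\asymp d(1+\lambda)/\lambda^2$.

**The exact price in high dimension.** The sharp limits of Li and Li keep the dimension fixed. Theorem 7 gives the exact price when the number of inputs is proportional to the dimension, for label counts ranging from one to a positive fraction of $d$. The best predictor that is linear in the labels attains this limit.

**Relation to earlier methodology.** Our lower bound uses integration by parts on the orthogonal group. This form of the van Trees argument (Gill and Levit 1995) was developed by Wahl (2023) and applied to the present loss by Li and Li. For one label and two eigenvalues, their exact moment formula (Lemma 13) can also be used to obtain the lower half of Corollary 5. Our additions are a weighting of rotations across the median and a calculation valid for any number of labels.

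The upper bound uses a standard low-rank denoising inequality, as in Bunea et al. (2011), applied to the whitened Gram matrix of the inputs. Optimal interpolation with known population matrices is studied by Amari et al. (2021) and Oravkin and Rebeschini (2021). The shrinkage function in Theorem 7 is due to Ledoit and Péché (2011), who derived it for precision-matrix estimation. We prove that it also governs the Bayes risk among all predictors, including those nonlinear in the labels. This linearity phenomenon is related to that of Hall and Li (1993).

Section 2 defines the experiment, Sections 3 and 4 state the results, and Sections 5 and 6 discuss their use and scope. The main proofs are in the appendices.

## 2 Problem setup

Fix $1\le n<d$, $m\ge0$ and a known spectrum $\sigma_1\ge\dots\ge\sigma_d>0$. Put

$$N=n+m+1,\qquad \Sigma_0=\operatorname{diag}(\sigma_i),\qquad \Sigma=\Theta\Sigma_0\Theta^T,$$

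where $\Theta$ is Haar distributed on the orthogonal group. Given $\Theta$, the rows $x_1,\dots,x_N$ of $\mathbf X$ are independent $N(0,\Sigma)$ vectors, independent of $w\sim N(0,\Sigma^{-1}/d)$. The labels are $y=(x_\ell^Tw)_{\ell\le n}$ and the target is $Y_*=x_N^Tw$. The other $m$ inputs are references. A predictor $f$ observes $O=(\mathbf X,y)$ and has risk $R(f)=\mathbb E(f-Y_*)^2$. Taking $n=1$ and eigenvalues $1+\lambda$ and $1$ gives the experiment of Li and Li.

The whitened vectors

$$\xi_\ell=\Sigma_0^{-1/2}\Theta^Tx_\ell,\qquad \eta=\sqrt d\,\Sigma_0^{1/2}\Theta^Tw$$

are independent and standard Gaussian. Write $\Xi$ for the matrix with rows $\xi_\ell$, and put $\nu=\xi_N$.

**Proposition 1 (Risk decomposition).** *Let $g=\mathbb E[Y_*\mid O,\Theta]$, $\bar g=\mathbb E[Y_*\mid O]$ and $V_{n,m}=\mathbb E(g-\bar g)^2$. If $P$ projects onto the span of $\xi_1,\dots,\xi_n$, then $g=\nu^TP\eta/\sqrt d$. Every finite-risk predictor satisfies*

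$$R(f)-\frac{d-n}d=\mathbb E(f-g)^2=V_{n,m}+\mathbb E(f-\bar g)^2 .$$

*In particular $V_{n,m}\le n/d$.*

*Proof.* We have $Y_*=\nu^T\eta/\sqrt d$, and given $(\mathbf X,\Theta)$ the labels reveal exactly $P\eta$. This identifies $g$ and its risk. The decomposition follows from orthogonality of conditional expectations. Take $f=0$ for the last assertion. ∎

### 2.1 Sample coordinates

Put $D=\min(N,d)$ and $L=\max(N,d)$. Write $\mathbf X^T\mathbf X=\Gamma S\Gamma^T$, where $S=\operatorname{diag}(s_1\ge\dots\ge s_D>0)$ and the $d\times D$ matrix $\Gamma$ of orthonormal eigenvectors is chosen measurably. Let $\mathcal S$ be the sigma-field generated by $\mathbf X^T\mathbf X$, and define

$$U=\mathbf X\Gamma S^{-1/2},\quad A=\Gamma^T\Sigma^{-1}\Gamma,\quad z=\sqrt d\,\Gamma^Tw,\quad M=S^{1/2}AS^{1/2}/d .$$

Given $(\Theta,w)$, the law of $\mathbf X$ is invariant under left rotations. Hence $U$ is uniform among $N\times D$ matrices with orthonormal columns and is independent of $(\Theta,\mathcal S,w)$. Given $(\Theta,\mathcal S)$,

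$$z\sim N(0,A),\qquad \zeta:=S^{1/2}z/\sqrt d\sim N(0,M),\qquad \mathbf Xw=U\zeta .$$

The eigenvalues of $dM=U^T\Xi\Xi^TU$ are the squared singular values of $\Xi$.

Let $u_\ell$ denote the rows of $U$, and let $U_n$ consist of the first $n$ rows. For positive definite $B$ define

$$f_B=u_N^TBU_n^T(U_nBU_n^T)^{-1}y .\tag{2}$$

Gaussian conditioning gives $g=f_M$. By the normal equations, the best predictor that is linear in $y$, with coefficients depending on $\mathbf X$, is $f_{\rm lin}=f_{\bar M}$, where $\bar M=\mathbb E[M\mid\mathcal S]$.

### 2.2 The prediction metric

**Lemma 2 (Projector moments).** *Let $P$ be a uniform rank-$n$ projector in $\mathbb R^d$, and let $Q=I-P$. For any fixed matrix $B$,*

$$\mathbb E\|QBP\|_F^2\le\frac{n(d-n)}{d(d-1)}\|B\|_F^2 .$$

*If $B$ is symmetric and traceless, the expectation equals $n(d-n)\|B\|_F^2/\{(d-1)(d+2)\}$. Also $\mathbb EP_{ii}^2\le3n^2/d^2$, and $\mathbb EP_{ij}^2\le n/d^2$ for $i\ne j$.*

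*Proof.* The expectation is $n(d-n)\mathbb E(e'^TBe)^2$ for a uniform orthonormal pair $(e,e')$. Averaging $(e'^TBe)^2$ over $e'$ gives $\{|Be|^2-(e^TBe)^2\}/(d-1)$. Now $\mathbb E|Be|^2=\|B\|_F^2/d$, and in the symmetric traceless case $\mathbb E(e^TBe)^2=2\|B\|_F^2/\{d(d+2)\}$. The entry bounds follow from $P_{ii}\sim{\rm Beta}(n/2,(d-n)/2)$ and $\sum_jP_{ij}^2=P_{ii}$. ∎

**Lemma 3 (Changing the metric).** *Let $u_1,\dots,u_n,u_N\in\mathbb R^D$, $n<D$, have any jointly rotation-invariant law under which the first $n$ vectors are linearly independent. Let $P$ project onto their span, and let $Q=I-P$. Suppose $y=U_n\zeta$ with $\zeta\sim N(0,B)$ independent of these vectors. If the spectra of $B$ and $B'$ lie in $[\beta_-,\beta_+]\subset(0,\infty)$, then*

$$\mathbb E(f_{B'}-f_B)^2\le\frac{\beta_+^3}{\beta_-^4}\,\frac{n\,\mathbb E|Qu_N|^2}{D(D-1)}\,\|B'-B\|_F^2 .$$

*Proof.* Index blocks by the ranges of $P$ and $Q$. Then $f_{B'}-f_B=(Qu_N)^TEP\zeta$, where block inversion gives

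$$E=B'_{21}(B'_{11})^{-1}-B_{21}B_{11}^{-1}=\{(B^{-1})_{22}\}^{-1}\{B^{-1}(B'-B)\}_{21}(B'_{11})^{-1}.$$

Thus $\|E\|_F\le(\beta_+/\beta_-)\|QB^{-1}(B'-B)P\|_F$. By invariance, the second-moment matrix of $Qu_N$ given $P$ is $Q\,\mathbb E|Qu_N|^2/(D-n)$. Averaging over $\zeta$ contributes a factor at most $\beta_+$. Apply Lemma 2 in dimension $D$. ∎

We use three standard facts. In the first two, $G$ is a $k\times l$ standard Gaussian matrix with $k\le l$.

- **(G1)** With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ lie within $\sqrt k+t$ of $\sqrt l$ (Davidson and Szarek 2001, Theorem II.13).
- **(G2)** If $l\ge k+4$ and $t\ge1$, then $\Pr\{\|G^\dagger\|_{\rm op}\ge te\sqrt l/(l-k+1)\}\le t^{-(l-k+1)}$ (Halko et al. 2011, Proposition 10.4).
- **(G3)** Gaussian polynomials $h,h'$ of degree at most two satisfy $\mathbb E(hh')^2\le81\,\mathbb Eh^2\,\mathbb Eh'^2$, by hypercontractivity (Janson 1997, Chapter 5). For standard Gaussian $\chi$, $\operatorname{Var}(\chi^TB\chi)\le2\|B\|_F^2$.

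Except in Appendix C, the constants $c,C$ and those implicit in $\asymp$ are universal.

## 3 Finite-sample information limits

Let $\sigma_*=\sigma_{\lceil d/2\rceil}$ be the median eigenvalue, and set

$$\Psi_0=\sum_{i=1}^d\min\Big\{\frac{(\sigma_i/\sigma_*-1)^2}{d},\frac1N\Big\},\qquad \Psi=\min\{1,\Psi_0\}.$$

**Theorem 4 (Uniform result for every spectrum).** *There are universal constants $0<c<C$ such that, for every spectrum and all $1\le n<d$ and $m\ge0$ with $2n\le d+m$,*

$$c\,\frac{n(d-n)}{d^2}\,\Psi\le V_{n,m}\le C\,\frac{n(d-n)}{d^2}\,\Psi .$$

*An explicit predictor linear in $y$ attains the upper bound. If $2n>d+m$, the lower bound remains valid, and the upper bound holds with $C$ replaced by $4(\sigma_1/\sigma_d)^6$.*

The condition $2n\le d+m$ always holds for one label. An eigenvalue contributes its squared relative deviation from the median until that deviation reaches $\sqrt{d/N}$. Its contribution then stops growing.

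**Corollary 5 (All spike strengths).** *For $\Sigma=I+\lambda\Pi$ with $\Pi$ of rank $1\le r<d$, every $\lambda>0$, and $2n\le d+m$,*

$$V_{n,m}\asymp\frac{n(d-n)}{d^2}\cdot\frac{r(d-r)}{d\,(m+n+r+d/\lambda^2)} .$$

*In particular, without any restriction on $d,r,m,\lambda$,*

$$V_{1,m}\asymp\frac{r(d-r)}{d^2\,(m+r+d/\lambda^2)} .$$

*Proof.* If $r<\lceil d/2\rceil$, then $\Psi=\min\{1,r\lambda^2/d,r/N\}$ and $d-r\asymp d$. Otherwise $\Psi=(d-r)/\max\{d(1+1/\lambda)^2,N\}$ and $r\asymp d$. ∎

For example, take $m=0$. The ratio of $V_{1,0}$ to (1) has order $\sqrt d$ when $r=1$ and $\lambda=\sqrt d$. It has order $1/d$ when $r=\lfloor d/2\rfloor$ and $\lambda=d$.

The lower bound pairs eigenvectors on opposite sides of the median and rotates them with suitably chosen weights. It is proved in Appendix A.

The main predictor for the upper bound is as follows. Let $k$ count the indices with $(\sigma_i/\sigma_*-1)^2>d/N$. Put $\sigma_i'=\sigma_*$ at those indices and $\sigma_i'=\sigma_i$ elsewhere, and let $\bar\sigma$ be the average of the $\sigma_i'$.

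1. Among the numbers $s_i/\bar\sigma$, replace by $L$ the $\min(k,D)$ that are farthest from $L$.
2. Clip all the numbers to $[L/400,4L]$, and let $d\hat M$ be the diagonal matrix with these entries.
3. Predict with $f_{\hat M}$ from (2).

Appendix B analyses this rule and the boundary cases in which a simpler one is used. It also proves the following.

**Proposition 6 (A restriction on the label count is needed).** *Take $m=0$, $n=d-2$ and the spectrum $(1,\dots,1,\epsilon)$. For all large $d$, $\liminf_{\epsilon\downarrow0}V_{n,0}\ge c/\sqrt d$, although $n(d-n)\Psi/d^2\le2/d$.*

## 4 Sharp asymptotics

Let $d\to\infty$. Suppose all $\sigma_i$ lie in a fixed interval $[1/\Lambda,\Lambda]$, their empirical distribution converges to $\mu$, and

$$N/d\to\gamma\in(0,\infty)\setminus\{1\},\qquad n/d\to\tau<\min(1,\gamma).$$

The limiting spectral distribution $F$ of $\mathbf X^T\mathbf X/N$ is determined by the Marčenko–Pastur equation for its Stieltjes transform,

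$$\mathfrak m(x)=\int\frac{d\mu(\sigma)}{\sigma\{1-\gamma^{-1}-\gamma^{-1}x\,\mathfrak m(x)\}-x},\qquad \operatorname{Im}x>0 .$$

For real $x>0$, define the Ledoit–Péché correction factor

$$\varphi(x)=1-\gamma^{-1}-2\gamma^{-1}x\operatorname{Re}\mathfrak m(x+i0).$$

All integrals against $F$ below are over $(0,\infty)$.

**Theorem 7 (Exact proportional limit).** *Under these assumptions:*

1. *If $\tau=0$, in particular if $n=1$, then*
$$\frac dn\,V_{n,m}\longrightarrow1+\frac1\gamma-\int\varphi^2\,dF .$$
2. *If $\tau>0$, let $\kappa>0$ be the unique solution of $\int\varphi/(\varphi+\kappa)\,dF=\tau$. Then*
$$V_{n,m}\longrightarrow\frac{\gamma\tau\kappa}{\gamma-\tau}-(1-\tau).$$
3. *In both cases $R(f_{\rm lin})-R(\bar g)=o(n/d)$.*

If $\mu$ is not a point mass, Theorem 4 shows that these limits are positive. The gap in part 3 is then $o(V_{n,m})$. For a fixed spike with $r/d\to\varrho$, one takes $\mu=(1-\varrho)\delta_1+\varrho\delta_{1+\lambda}$.

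The proof in Appendix C shows that the score of $z$ given the inputs is nearly linear. A Hermite expansion then transfers this approximation to the Bayes predictor with the required factor $n/d$.

## 5 Connection to in-context learning

By Proposition 1, Theorem 4 bounds from below the excess risk of any trained model that receives the inputs and labels as its context. The bound persists with unlimited pretraining, because the orientation is drawn afresh for each context. Li and Li prove that, in their experiment, predictors linear in the label are strictly suboptimal at every finite reference count. Theorem 4 shows that linearity costs at most a constant factor in excess risk when $2n\le d+m$. In the setting of Theorem 7 with $\mu$ not a point mass, that factor tends to one.

## 6 Discussion and limitations

**Why strong spikes change the rate.** The oracle depends on geometry only through the whitened Gram matrix $\Xi\Xi^T$. An extreme eigenvalue adds a rank-one perturbation to the observed Gram matrix, and the cost of removing it is bounded independently of its size. The predictor therefore does not need an accurate estimate of the corresponding population eigenvector.

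**Scope.** The labels are noiseless, the spectrum is known, and the coefficient covariance is proportional to $\Sigma^{-1}$. For $n\ge d$ the labels determine $w$ and the price is zero. For $(d+m)/2<n<d$ we determine its order only when the condition number is bounded. Theorem 7 excludes $\gamma=1$ and does not identify the leading constant for spikes of rank $o(d)$.

## Appendix A. The information lower bound

Rescaling the spectrum rescales the inputs by a known factor, so assume $\sigma_*=1$. We may also assume $\Psi>0$. Put $n_0=n(d-n)/d$, so that $n_0\ge\min(n,d-n)/2$.

### A.1 Weights and fixed-data derivatives

One of the sets $\{i:\sigma_i>1\}$ and $\{i:\sigma_i<1\}$ contributes at least half of $\Psi_0$. Call it $\mathcal I$. Let $\mathcal J$ consist of the last $\lceil d/2\rceil$ indices in the first case and the first $\lceil d/2\rceil$ indices in the second. These sets are disjoint. For $i\in\mathcal I$ and $j\in\mathcal J$,

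$$\rho_{ij}:=\frac{\sigma_j}{\sigma_i-\sigma_j}\quad\text{satisfies}\quad|\rho_{ij}|\le\frac1{|\sigma_i-1|}.$$

Choose weights supported on $\mathcal I$ such that

$$0\le\omega_i\le\min\{(\sigma_i-1)^2/d,\,1/N\},\qquad \Omega:=\sum_i\omega_i=\Psi/2 .$$

Let $\omega=\operatorname{diag}(\omega_i)$, and let $J$ be the coordinate projector onto $\mathcal J$. Take $P$ from Proposition 1 and put $Q=I-P$, $a=Q\nu$ and $b=P\eta$. The choice of weights and Lemma 2 give

$$N\sum_i\omega_i^2\le\Omega,\qquad \Omega^2\le\Omega,\qquad \mathbb E\|P\omega P\|_F^2=\sum_{i,i'}\omega_i\omega_{i'}\mathbb EP_{ii'}^2\le\frac{4n\Omega}{d^2}.\tag{A1}$$

Let $\partial_{ij}$ denote differentiation at $t=0$, with $(\mathbf X,w)$ held fixed, along

$$\Theta\mapsto\Theta\exp\Big\{-t\,\frac{\sqrt{\sigma_i\sigma_j}}{\sigma_i-\sigma_j}(e_je_i^T-e_ie_j^T)\Big\}.$$

Put $B=(1+\rho_{ij})e_je_i^T-\rho_{ij}e_ie_j^T$ and $H=B+B^T=e_ie_j^T+e_je_i^T$. Then

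$$\partial_{ij}\xi_\ell=B\xi_\ell,\qquad\partial_{ij}\eta=-B^T\eta,\qquad\partial_{ij}P=QBP+PB^TQ .$$

It follows that $\partial_{ij}a=(B-PH)a$ and $\partial_{ij}b=(B-PH)b$. Writing $p_\Theta$ for the density of $(\mathbf X,w)$, we obtain

$$\begin{aligned}
\partial_{ij}g&=a^THb/\sqrt d,\\
\partial_{ij}\log p_\Theta&=\eta_i\eta_j-\sum_{\ell=1}^N\xi_{\ell i}\xi_{\ell j},\\
\partial_{ij}(b_ia_j)&=\rho_{ij}(a_ib_i-a_jb_j)+Q_{jj}a_ib_i-2P_{ij}b_ia_j-P_{ii}a_jb_j .
\end{aligned}\tag{A2}$$

### A.2 Integration by parts

Define

$$\mathcal C=-\sum_{i\in\mathcal I,\,j\in\mathcal J}\omega_i\{\partial_{ij}(b_ia_j)+b_ia_j\,\partial_{ij}\log p_\Theta\}.$$

For almost every $(\mathbf X,w)$, the function $(g-\bar g)b_ia_jp_\Theta$ is smooth in $\Theta$, and $\bar g$ does not depend on $\Theta$. The Haar integral of its derivative vanishes. Every term in (A2) is bounded by a polynomial in Gaussian variables, so Fubini's theorem gives

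$$\mathbb E[(g-\bar g)\mathcal C]=d^{-1/2}\sum_{i,j}\omega_i\,\mathbb E[b_ia_j\,a^THb].$$

The law of $(a,b)$ is invariant under exchanging coordinates $i$ and $j$. Hence, by Lemma 2,

$$\mathbb E[b_ia_j\,a^THb]=\tfrac12\mathbb E(a^THb)^2=\tfrac12\mathbb E\|QHP\|_F^2=\frac{n(d-n)}{(d-1)(d+2)} .$$

Since $|\mathcal J|\ge d/2$, we have $\mathbb E[(g-\bar g)\mathcal C]\ge n_0\Omega/(4\sqrt d)$. By Cauchy–Schwarz,

$$V_{n,m}\ge\frac{n_0^2\Omega^2}{16\,d\,\mathbb E\mathcal C^2}.\tag{A3}$$

### A.3 The second moment

Let $T_{\rm lab}$ and $T_{\rm ref}$ be the sums of $\xi_\ell\xi_\ell^T$ over labelled and reference inputs. Put $Z=\sum_{i,j}\omega_i\rho_{ij}(e_ie_i^T-e_je_j^T)$. By (A2), $\mathcal C$ is the sum of

$$\begin{aligned}
\mathcal C_1&=b^T\omega T_{\rm ref}Ja,&\mathcal C_2&=b^T\omega T_{\rm lab}Ja,\\
\mathcal C_3&=(b^T\omega\nu)(\nu^TJQ\nu-\operatorname{tr}JQ),\quad&\mathcal C_4&=\operatorname{tr}(JQ)\,b^T\omega P\nu,\\
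\mathcal C_5&=-(b^T\omega\eta)(\eta^TJa),&\mathcal C_6&=2b^T\omega PJa,\\
\mathcal C_7&=\operatorname{tr}(\omega P)\,b^TJa,&\mathcal C_8&=-b^TZa .
\end{aligned}$$

We show that each has second moment at most $Cn_0\Omega$. Recall that $\nu$, $\eta$, the labelled inputs and the references are independent in whitened coordinates.

Since $\omega J=0$, given $(a,b)$ the term $\mathcal C_1$ is a sum of $m$ independent products of independent centred Gaussians. Thus

$$\mathbb E\mathcal C_1^2=m\,\mathbb E[|\omega b|^2|Ja|^2]\le mn_0\sum_i\omega_i^2\le n_0\Omega .$$

Next, $\mathbb E\mathcal C_2^2=\mathbb E\|P\omega T_{\rm lab}JQ\|_F^2$. The norm $\|T_{\rm lab}\|_{\rm op}$ is independent of $P$ by rotation invariance, and its second moment is at most $Cd^2$ by (G1). If $n\le d/2$, use $T_{\rm lab}=PT_{\rm lab}$ and (A1) to get $\mathbb E\mathcal C_2^2\le Cn\Omega\le Cn_0\Omega$. If $n>d/2$, note that $\mathbb E|QJT_{\rm lab}e_i|^2$ is the same for all $i\notin\mathcal J$. There are at least $d/3$ such indices, and these expectations sum to at most $Cd^2(d-n)$. As $N>d/2$,

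$$\mathbb E\mathcal C_2^2\le\sum_i\omega_i^2\,\mathbb E|QJT_{\rm lab}e_i|^2\le Cd(d-n)\Omega/N\le Cn_0\Omega .$$

For $\mathcal C_3$, apply (G3) in $\nu$. For $\mathcal C_5$, integrate out $\nu$ and apply (G3) in $\eta$ to each coordinate of $QJ\eta$. Together with (A1), this gives

$$\begin{aligned}
\mathbb E\mathcal C_3^2&\le C(d-n)\,\mathbb E|\omega b|^2\le Cn_0\Omega,\\
\mathbb E\mathcal C_4^2+\mathbb E\mathcal C_6^2&\le\{(d-n)^2+4\}\,\mathbb E\|P\omega P\|_F^2\le Cn_0\Omega,\\
\mathbb E\mathcal C_5^2&\le C(d-n)\,\mathbb E\{(\operatorname{tr}\omega P)^2+\|\omega P\|_F^2\}\le Cn_0\Big(\Omega^2+\sum_i\omega_i^2\Big)\le Cn_0\Omega,\\
\mathbb E\mathcal C_7^2&\le\Omega^2\min(n,d-n)\le2n_0\Omega .
\end{aligned}$$

Finally, Cauchy–Schwarz and the bound on $\omega_i$ give

$$\|Z\|_F^2\le d\sum_{i,j}\omega_i^2\rho_{ij}^2\le d^2\sum_{i\in\mathcal I}\frac{\omega_i^2}{(\sigma_i-1)^2}\le d\,\Omega .$$

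Lemma 2 then yields $\mathbb E\mathcal C_8^2\le2n_0\Omega$.

Therefore $\mathbb E\mathcal C^2\le Cn_0\Omega$, and (A3) gives $V_{n,m}\ge cn_0\Psi/d$ for all $1\le n<d$. ∎

## Appendix B. Spectral prediction and the finite-sample upper bound

Again take $\sigma_*=1$. By Proposition 1 it suffices to bound $\mathbb E(f-g)^2$ for an observable $f$.

### B.1 Reductions

Let $f_{\rm iso}$ predict with the minimum-norm interpolator of the labelled data. Apply Lemma 3 to the Gaussian vectors $\xi_\ell$, with $B=I/d$ and $B'=\Sigma_0/d$. This gives

$$\mathbb E(f_{\rm iso}-g)^2\le2\Big(\frac{\sigma_1}{\sigma_d}\Big)^4\frac{n(d-n)}{d^2}\sum_i\frac{(\sigma_i-1)^2}d .\tag{B1}$$

If $2n>d+m$, then $N\le2d$, and the sum is at most $2(\sigma_1/\sigma_d)^2\Psi$. This proves the last assertion of Theorem 4.

Assume now that $2n\le d+m$. If $4d/5+1<N<5d/4$, then $3n\le d+m+n<9d/4$. We can therefore discard references until $N=\lfloor4d/5\rfloor+1$, which increases $\Psi$ by a factor at most $25/16$. Thus we may assume

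$$N\le4d/5+1\qquad\text{or}\qquad N\ge5d/4 .\tag{B2}$$

In the first case $N\le d$ and $d-n\ge d/5$. In the second, $N-n\ge N/5$. In both, $D\le4L/5+1$.

If $\Psi_0>1$, then $N<d$, and the zero predictor has excess risk $n/d\le5n(d-n)/d^2$. If $\Psi_0<1/(4L)$, no summand of $\Psi_0$ is truncated and every $\sigma_i$ lies in $[1/2,3/2]$, so (B1) suffices. It remains to analyse $f_{\hat M}$ when $1/(4L)\le\Psi_0\le1$.

### B.2 Estimating the whitened Gram matrix

Put $\vartheta=\sum_i(\sigma_i'-1)^2$, so that $\Psi_0=\vartheta/d+k/N$. At least half of the $\sigma_i'$ are at least one, so $\bar\sigma\ge1/2$. From $S=U^T\Xi\Sigma_0\Xi^TU$ we obtain

$$S/\bar\sigma=dM+U^TEU+K,\qquad E=\Xi\operatorname{diag}(\sigma_i'/\bar\sigma-1)\Xi^T,\qquad \operatorname{rank}K\le k .$$

The numbers $\sigma_i'/\bar\sigma-1$ sum to zero. Hence

$$\mathbb E\|E\|_F^2=N(N+1)\sum_i(\sigma_i'/\bar\sigma-1)^2\le8N^2\vartheta .$$

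By (G1), $\mathbb E\|dM-LI\|_{\rm op}^2\le CLD=CNd$.

Step 1 of the predictor produces $d\tilde M=S/\bar\sigma-\hat K$, where $\hat K$ is a best Frobenius approximation of $S/\bar\sigma-LI$ of rank at most $k$. Comparing $\hat K$ with $K$ gives

$$\|\hat K-K\|_F^2\le2\langle dM-LI+U^TEU,\hat K-K\rangle .$$

Since $\hat K-K$ has rank at most $2k$,

$$\|\hat K-K\|_F\le2\sqrt{2k}\,\|dM-LI\|_{\rm op}+2\|E\|_F .$$

Using $d(\tilde M-M)=U^TEU+K-\hat K$, we conclude that

$$\mathbb E\|\tilde M-M\|_F^2\le\frac{C(N^2\vartheta+kNd)}{d^2}=\frac{CN^2}d\,\Psi_0 .\tag{B3}$$

### B.3 From matrix error to prediction error

Let $\mathcal G$ be the event that the spectrum of $dM$ lies in $[L/400,4L]$. We have $\sqrt D\le0.9\sqrt L+1$. Applying (G1) with $t=\sqrt L/20-1$, and adjusting constants for bounded $L$, gives $\Pr(\mathcal G^c)\le Ce^{-cL}$.

Step 2 is the Frobenius projection onto the convex set of symmetric matrices with spectrum in that interval. Thus $\|\hat M-M\|_F\le\|\tilde M-M\|_F$ on $\mathcal G$.

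Condition on $(\Theta,\mathcal S)$. This fixes $M$, $\hat M$ and $\mathcal G$, and leaves $U$ uniform. With $Q$ as in Lemma 3, $\sum_{\ell>n}|Qu_\ell|^2=D-n$, so $\mathbb E|Qu_N|^2=(D-n)/(N-n)$. Lemma 3 and (B3) give

$$\mathbb E[(f_{\hat M}-g)^2\mathbf 1_{\mathcal G}]\le C\,\frac{n(D-n)N^2}{L(N-n)D^2}\,\Psi_0\le C\,\frac{n(d-n)}{d^2}\,\Psi_0 ,$$

where the last inequality holds in each case of (B2).

On $\mathcal G^c$, use $|Y_*|\le|\zeta|$ and $|f_{\hat M}|\le1600|\zeta|$. The conditional mean of $(f_{\hat M}-g)^2$ is at most that of $(f_{\hat M}-Y_*)^2$, hence at most $C\operatorname{tr}M$. Since $\operatorname{tr}M=\|\Xi\|_F^2/d$, Cauchy–Schwarz bounds the contribution of $\mathcal G^c$ by $CLe^{-cL}\le CL^{-2}$. This is absorbed because $n(d-n)\Psi_0/d^2\ge1/(8L^2)$. Theorem 4 is proved. ∎

### B.4 Proof of Proposition 6

Here $N=d-1$. By invariance under right rotations, $\mathbf X$ and $\mathbf Xw$ are independent given $\mathbf X\mathbf X^T$. The Bayes risk therefore depends only on the law of

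$$(\mathbf X\mathbf X^T,\sqrt d\,\mathbf Xw)=(GG^T+\epsilon\chi\chi^T,\ G\eta'+\eta_d\chi),$$

where $\Xi=(G,\chi)$, $G$ is $N\times N$, and $\eta=(\eta',\eta_d)$. The pair $(GG^T,G\eta')$ has a density. Conditioning on $(\chi,\eta_d)$ and using continuity of translation in $L^1$, this law converges in total variation as $\epsilon\downarrow0$. The law of $Y_*$ is fixed and square integrable, so truncation shows that the Bayes risks converge.

In the limiting experiment, reveal $G$ and $\eta_d$. Let $G_n$ consist of the labelled rows of $G$. The posterior covariance of $\eta'$ is $(I+G_n^TG_n/\eta_d^2)^{-1}$, so the risk is at least $\Pr(|\eta_d|\ge1)\,t/d$, where $t=\mathbb E\operatorname{tr}(I+G_n^TG_n)^{-1}$. Deleting one row raises this trace by at most one. The Sherman–Morrison formula and Jensen's inequality therefore give $N-t\le n(t+1)/(t+2)$. Hence $t\ge\sqrt{n+1}-1$. Subtract the oracle risk $2/d$. ∎

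## Appendix C. Proof of the proportional limit

Constants may now depend on $\Lambda,\mu,\gamma,\tau$. The spectrum of $A$ lies in $[1/\Lambda,\Lambda]$. By (G1), with probability tending to one, all $s_i/N$ lie in the interior of a fixed compact interval $\mathcal T\subset(0,\infty)$. By (G1) and (G2), every fixed moment of $s_1/d$ and $d/s_D$ is bounded for large $d$.

We use the following results, stated in Ledoit and Péché (2011, Theorems 1.1 and 1.5 of the arXiv version and the discussion after Theorem 1.1). On $(0,\infty)$, $F$ has mass $\min(1,\gamma)$ and a continuous density. For every interval $\mathcal T'$ with endpoints in $(0,\infty)$, almost surely,

$$\frac1d\#\{i:s_i/N\in\mathcal T'\}\to F(\mathcal T'),\qquad\frac1d\sum_{s_i/N\in\mathcal T'}A_{ii}\to\int_{\mathcal T'}\frac{\varphi(x)}x\,dF(x).\tag{C1}$$

In particular, $\varphi(x)/x\in[1/\Lambda,\Lambda]$ for $F$-almost every $x>0$. This also gives existence and uniqueness of $\kappa$.

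### C.1 Two posterior identities

Given $\mathcal S$, the law of $A$ has density proportional to $e^{-\operatorname{tr}(AS)/2}$ with respect to a compactly supported measure that is invariant under orthogonal conjugation. Sign changes show that $\bar A=\mathbb E[A\mid\mathcal S]$ is diagonal, with entries $\bar a_i$.

Under rotation in the $(i,j)$ plane, $A_{ij}$ has derivative $A_{jj}-A_{ii}$ and the log density has derivative $-(s_i-s_j)A_{ij}$. Integration by parts gives the Stein-type identity

$$(s_i-s_j)\,\mathbb E[A_{ij}^2\mid\mathcal S]=\bar a_j-\bar a_i .\tag{C2}$$

Thus $\bar a_i$ is monotone in $i$.

Conditioning also on $z$ multiplies the density by $(\det A)^{-1/2}e^{-z^TA^{-1}z/2}$. Put $v=\mathbb E[A^{-1}z\mid\mathcal S,z]$, which is an odd function of $z$. Every rotational derivative of the new log density has posterior mean zero. In matrix form, this says

$$vz^T-zv^T=\mathbb E[SA-AS\mid\mathcal S,z].\tag{C3}$$

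### C.2 The score is nearly linear

**Lemma 8.** *Put $\Delta=v-\bar A^{-1}z$ and $c_i=\bar M_{ii}=s_i\bar a_i/d$. Then $\mathbb E|\Delta|^2=o(d)$ and $\mathbb E|\Delta|^4=O(d^2)$. For every continuous $h$,*

$$\frac1d\sum_{i\le D}h(c_i)\to\int h(\gamma\varphi)\,dF\quad\text{in probability}.\tag{C4}$$

*Proof.* The fourth-moment bound follows from $|v|\le\Lambda|z|$.

Partition $\mathcal T$ into finitely many intervals of length at most $\epsilon$. Each interval of positive $F$-mass defines an $\mathcal S$-measurable block $\mathcal B$, consisting of the indices with $s_i/N$ in that interval. Let $\psi_{\mathcal B}$ be the $F$-average of $\varphi(x)/x$ on the interval. By (C1), $|\mathcal B|/d$ converges to a positive number at most $C\epsilon$, and only $o_P(d)$ indices belong to no block.

By monotonicity, the oscillations $\operatorname{osc}_{\mathcal B}\bar a$ sum to at most $\Lambda$. The second convergence in (C1) is bounded, so it persists in $L^1$ after conditioning on $\mathcal S$. Hence the average of $\bar a_i$ over $\mathcal B$ converges to $\psi_{\mathcal B}$ in probability, and

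$$\mathbb E\sum_{\mathcal B}\sum_{i\in\mathcal B}|\bar a_i-\psi_{\mathcal B}|\le C\epsilon d+o(d).\tag{C5}$$

As $\epsilon\downarrow0$, the interval averages of $\varphi(x)/x$ converge to that function in $L^1(F)$. Together with (C1) and (C5), this proves (C4).

For a nonempty block, restrict (C3) to $\mathcal B\times\mathcal B$ and multiply by $z_{\mathcal B}/|\mathcal B|$:

$$r_{\mathcal B}:=\frac{|z_{\mathcal B}|^2}{|\mathcal B|}v_{\mathcal B}-\frac{v_{\mathcal B}^Tz_{\mathcal B}}{|\mathcal B|}z_{\mathcal B}=\frac{\mathbb E[(SA-AS)_{\mathcal B\mathcal B}\,z_{\mathcal B}\mid\mathcal S,z]}{|\mathcal B|}.$$

Jensen's inequality, the conditional law $z\sim N(0,A)$ and (C2) give

$$\mathbb E[|r_{\mathcal B}|^2\mid\mathcal S]\le\frac\Lambda{|\mathcal B|^2}\sum_{i,j\in\mathcal B}(s_i-s_j)(\bar a_j-\bar a_i)\le\Lambda\epsilon N\operatorname{osc}_{\mathcal B}\bar a .$$

Therefore $\mathbb E\sum_{\mathcal B}|r_{\mathcal B}|^2\le\Lambda^2\epsilon N$.

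Given $(\Theta,\mathcal S)$, the quadratic forms $|z_{\mathcal B}|^2$ and $(A^{-1}z)_{\mathcal B}^Tz_{\mathcal B}$ have means $\operatorname{tr}A_{\mathcal B\mathcal B}$ and $|\mathcal B|$, and variances at most $2\Lambda^2|\mathcal B|$. Moreover $v_{\mathcal B}^Tz_{\mathcal B}$ is a conditional expectation of the second form. The two coefficients in the definition of $r_{\mathcal B}$ thus converge in probability to $\psi_{\mathcal B}$ and $1$. Consequently

$$|\psi_{\mathcal B}v_{\mathcal B}-z_{\mathcal B}|^2\le2|r_{\mathcal B}|^2+o_P(d).$$

The left side divided by $d$ is uniformly integrable. Taking expectations and using (C5), we get $\mathbb E\sum_{\mathcal B}|\Delta_{\mathcal B}|^2\le C\epsilon d+o(d)$. Indices outside the blocks contribute $o(d)$, since $\mathbb E[\Delta_i^2\mid\mathcal S]\le C$. Let $\epsilon\downarrow0$. ∎

### C.3 Transfer to the Bayes predictor

Let $P$ now project onto the span of $S^{1/2}u_1,\dots,S^{1/2}u_n$, and let $Q=I-P$. Given $\mathbf X$, the labels are equivalent to $Pz$. Put

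$$\hat z=\bar AP(P\bar AP)^\dagger Pz,\qquad\delta=\mathbb E[z\mid O]-\hat z .$$

Then $P\delta=0$ and $\bar g-f_{\rm lin}=u_N^TS^{1/2}\delta/\sqrt d$.

Gaussian conditioning gives $QA^{-1}\mathbb E[z\mid O,\Theta]=0$. Since $U$ is independent of $(\Theta,\mathcal S,z)$, we have $v=\mathbb E[A^{-1}z\mid\mathbf X,z]$, and hence $Q\,\mathbb E[v\mid O]=0$. Also $Q\bar A^{-1}\hat z=0$. Thus $Q\bar A^{-1}\delta=-Q\,\mathbb E[\Delta\mid O]$. Taking the inner product with $\delta$ gives

$$|\delta|\le\Lambda\,|\mathbb E[\Delta\mid O]| .\tag{C6}$$

The factor $n/d$ comes from the usual variance reduction in an orthogonal expansion, as in Efron and Stein (1981). Fix $(\Theta,\mathcal S)$ and put $\chi=A^{-1/2}z$ and $\Phi=A^{1/2}S^{1/2}$. The labels reveal $P'\chi$, where $P'$ projects onto the range of $\Phi U_n^T$ and is independent of the standard Gaussian vector $\chi$. If $P_0$ is the uniform projector onto the range of $U_n^T$, then $P'\preceq\|\Phi^{-1}\|_{\rm op}^2\Phi P_0\Phi^T$. Hence

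$$\|\mathbb E[P'\mid\Theta,\mathcal S]\|_{\rm op}\le\Lambda^2\,\frac{s_1}{s_D}\,\frac nD .$$

Each coordinate of $\Delta$ is an odd function of $\chi$, so its Hermite expansion has no constant term. Conditioning on $P'\chi$ acts on the degree-$j$ coefficient tensor by $P'^{\otimes j}$, and $P'^{\otimes j}\preceq P'\otimes I^{\otimes(j-1)}$ for $j\ge1$. Averaging over $P'$, and using Jensen's inequality to remove the conditioning on $\Theta$, we obtain

$$\mathbb E\big[\,|\mathbb E[\Delta\mid O]|^2\mid\mathcal S\big]\le\Lambda^2\,\frac{s_1}{s_D}\,\frac nD\,\mathbb E[|\Delta|^2\mid\mathcal S].\tag{C7}$$

The vector $\delta$ depends on $U$ only through $U_n$. The remaining $N-n$ rows are exchangeable, and $\sum_\ell u_\ell u_\ell^T=I$. By (C6) and (C7),

$$\mathbb E(\bar g-f_{\rm lin})^2\le\frac{\mathbb E[s_1|\delta|^2]}{d(N-n)}\le\frac{\Lambda^4n}{D(N-n)}\,\mathbb E\Big[\frac{s_1^2}{d\,s_D}|\Delta|^2\Big].$$

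Lemma 8 implies $|\Delta|^2/d\to0$ in $L^{3/2}$, while $s_1^2/(ds_D)$ is bounded in $L^3$. Both $D$ and $N-n$ have order $d$. Hölder's inequality proves part 3 of Theorem 7.

### C.4 Evaluation of the risk

Let $\bar P$ project onto the range of $\bar M^{1/2}U_n^T$. Given $\mathbf X$, the best linear estimate of $\zeta$ from $y$ has error covariance $\bar M^{1/2}(I-\bar P)\bar M^{1/2}$. Its error is orthogonal to $u_1,\dots,u_n$. Exchangeability of the other rows gives

$$R(f_{\rm lin})=\frac{\mathbb E\operatorname{tr}\{\bar M(I-\bar P)\}}{N-n},\qquad\mathbb E\operatorname{tr}\bar M=N .\tag{C8}$$

The variables $\|\bar M\|_{\rm op}\le\Lambda s_1/d$ are uniformly integrable, so it suffices to find limits of the normalized traces in probability. In particular, (C4) and (C8) give $\int\varphi\,dF=1$.

In the definition of $\bar P$ we may replace $U_n$ by an independent $n\times D$ standard Gaussian matrix $G$. Condition on $\mathcal S$, on the event of probability tending to one that all $c_i$ lie in a fixed compact subinterval of $(0,\infty)$.

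**The case $\tau=0$.** For $j=1,2$, put $W_j=G\bar M^jG^T/\operatorname{tr}\bar M^j$. Then

$$\frac1n\mathbb E\|W_j-I\|_F^2=\frac{(n+1)\operatorname{tr}\bar M^{2j}}{(\operatorname{tr}\bar M^j)^2}\to0,$$

and $\|W_1^{-1}\|_{\rm op}=O_P(1)$ by (G1). By (C4),

$$\frac1n\operatorname{tr}(\bar M\bar P)=\frac{\operatorname{tr}\bar M^2}{\operatorname{tr}\bar M}\cdot\frac1n\operatorname{tr}(W_1^{-1}W_2)\to\gamma\int\varphi^2dF .$$

Rearranging (C8) gives

$$\frac dn\Big\{R(f_{\rm lin})-\frac{d-n}d\Big\}=1-\frac d{N-n}\Big\{\frac1n\mathbb E\operatorname{tr}(\bar M\bar P)-1\Big\}\to1+\frac1\gamma-\int\varphi^2dF .$$

Part 1 now follows from part 3.

**The case $\tau>0$.** We use the standard leave-one-out argument (Silverstein and Bai 1995). Let $G_i$ be the columns of $G$, and put

$$T=G\bar MG^T,\quad T_i=T-c_iG_iG_i^T,\quad q_i=G_i^TT_i^{-1}G_i,\quad\theta=\operatorname{tr}T^{-1}.$$

The Sherman–Morrison formula gives $\bar P_{ii}=c_iq_i/(1+c_iq_i)$ and $|\operatorname{tr}T_i^{-1}-\theta|\le\|T_i^{-1}\|_{\rm op}$. Since $\lim n/D<1$, (G2) gives $\mathbb E\|T_i^{-1}\|_{\rm op}^2\le Cd^{-2}$. By (G3), $\mathbb E|q_i-\theta|\le Cd^{-1/2}$. Therefore

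$$\frac1d\sum_i\Big|\bar P_{ii}-\frac{c_i\theta}{1+c_i\theta}\Big|\to0\quad\text{in probability}.$$

As $\operatorname{tr}\bar P=n$, (C4) and strict monotonicity in $\theta$ force $\theta\to1/(\gamma\kappa)$. Consequently

$$\frac1d\operatorname{tr}\{\bar M(I-\bar P)\}\to\int\frac{\gamma\kappa\varphi}{\varphi+\kappa}\,dF=\gamma\kappa\tau .$$

Thus $R(f_{\rm lin})\to\gamma\tau\kappa/(\gamma-\tau)$. Part 3 and Proposition 1 give part 2. ∎
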